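\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ds}{\mathsf{d}_s}
\newcommand{\dbar}{\bar{\mathsf{d}}_s}
\newcommand{\dx}{\mathsf{d}_x}

\begin{document}

\title{A Short Proof of the Yang--Yuan Second-Order Achievability Bound for Indirect Quadratic Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the second-order achievability bound of Yang and Yuan for reconstructing a hidden source $S=\varphi(X)+W$, under squared error, from a compressed version of $X$. In their model, the range of $\varphi$ and the reconstruction alphabet are bounded. The noise $W$ is independent of $X$ and has zero mean, positive variance, zero third moment, and finite sixth moment. We give a short proof of the bound, with the same hypotheses and the same logarithmic remainder. The encoder picks a codeword whose information density with the observation lies within a constant of one fixed level. Such codewords are shown to exist by passing from one perturbed test channel to another, one coordinate at a time. Two applications of the Berry--Esseen theorem then finish the proof. The method also gives Yang and Yuan's companion bound for reconstructing both sources, under a third-moment condition and a non-degeneracy condition that their statement does not list.
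\end{abstract}

\section{Introduction}

We consider a memoryless pair of sources $(S,X)$. An encoder sees $k$ symbols of $X$ and sends one of $M$ messages. From this message, the decoder must reproduce
\begin{enumerate}
\item the hidden source $S$, or
\item both $S$ and $X$,
\end{enumerate}
and may exceed the prescribed distortion levels with probability at most $\epsilon$. Yang and Yuan \cite{YangYuan} studied these problems when $S$ is a bounded function of $X$ plus independent noise, and is reconstructed in a bounded alphabet under squared error. Under the moment assumptions recalled in Section~\ref{sec:prelim}, their main theorem \cite[Theorem 1]{YangYuan} states that in case (i) there are codes with
\begin{equation}\label{eq:intro}
\log M\le kR_{S,X}(d_s)+\sqrt{k\tilde{\mathcal V}(d_s)}\,Q^{-1}(\epsilon)+O(\log k)
\end{equation}
at each interior distortion level $d_s$. Here $R_{S,X}$ and $\tilde{\mathcal V}$ are the indirect rate-distortion and rate-dispersion functions, and $Q$ is the standard Gaussian tail function.

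Our purpose is a short proof of this theorem in its full generality. Its only non-elementary tools are Hoeffding's inequality and the Berry--Esseen theorem. As a supplement, we apply the method to case (ii). There we need two conditions beyond those listed in \cite[Theorem 2]{YangYuan}, so we do not claim that extension as it is printed.

\subsection{Related Works}

Indirect source coding goes back to Dobrushin and Tsybakov \cite{Dobrushin}. For direct coding under an excess-distortion constraint, the second-order rate is due to Ingber and Kochman \cite{Ingber} and to Kostina and Verd\'u \cite{KV12}. For finite alphabets, and under regularity conditions, it was determined in case (i) by Kostina and Verd\'u \cite{KV16} and in case (ii) by Yang, Shi, Shao, and Yuan \cite{YSSY}. Li and Li \cite{LiLi} give another approach to finite-alphabet second-order achievability, based on the deviations of types.

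For general alphabets, the usual route is to estimate the probability that a random codeword falls in a distortion ball. Following Yang and Zhang \cite{YangZhang}, one tilts the codeword distribution by a parameter fitted to the source sequence and applies a normal approximation to the tilted law. One then controls the fitted parameter on a typical set \cite[Lemmas 2, 4, 5]{KV12}. Recent developments of this route for direct coding include the extension to non-identical components by Ta\c{s}\c{c}\i{} and Kostina \cite{Tasci} and the finite-alphabet third-order term of Tan \cite{Tan}.

The closest work to ours is \cite{YangYuan} itself. It starts from the one-shot bound of \cite[Theorem 3]{KV16} and adapts the estimates of \cite{KV12} to a continuum of distortion levels, one for each quantile of the noise. The proof below needs neither that bound nor those estimates. Section~\ref{sec:discussion} compares the two proofs and records the ideas we borrow.

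Section~\ref{sec:prelim} fixes the model and notation, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proof} proves and discusses Theorem~\ref{thm:one}, and Section~\ref{sec:conclusion} concludes. The Appendices contain the standard tools, the proof of the covering lemma, and the proof of Theorem~\ref{thm:two}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{YangYuan}. The observable source $X$ takes values in an arbitrary alphabet $\mathcal X$, and
\begin{equation}\label{eq:model}
S=\varphi(X)+W,\qquad \E[W]=\E[W^3]=0,\qquad \sigma_w^2\triangleq\E[W^2]>0,\qquad \E[W^6]<\infty,
\end{equation}
with $W$ independent of $X$. The range of $\varphi$ and the reconstruction alphabet $\hat{\mathcal S}$ are bounded subsets of $\mathbb R$. The pairs $(S_i,X_i)$ are i.i.d. We put $\ds(s,z)=(s-z)^2$, and the distortion between two blocks is the average of the per-letter distortions. Logarithms are natural, and all sets and maps are measurable. Constants, including those in $O(\cdot)$, may depend on the model, the distortion levels, and $\epsilon$, but not on $k$.

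\subsection{Indirect Quadratic Lossy Source Coding}

\subsubsection{Codes}
\begin{definition}
An encoder $\mathsf f:\mathcal X^k\to\{1,\dots,M\}$ and a decoder $\mathsf g:\{1,\dots,M\}\to\hat{\mathcal S}^k$ form a $(k,M,d_s,\epsilon)$ code if $\Prob[\ds(S^k,\mathsf g(\mathsf f(X^k)))>d_s]\le\epsilon$.
\end{definition}
The least $M$ for which such a code exists is denoted by $M^\star(k,d_s,\epsilon)$.

\subsubsection{Rate-Distortion Function}
Let $\dbar(x,z)\triangleq\E[\ds(S,z)|X=x]=(\varphi(x)-z)^2+\sigma_w^2$. The function
\begin{equation}
R_{S,X}(d_s)\triangleq\inf\{I(X;Z):\ \E[\dbar(X,Z)]\le d_s\}
\end{equation}
is convex and non-increasing. We fix $d_s$ strictly between
\begin{equation}
d_{s,\min}\triangleq\E\Big[\inf_{z\in\hat{\mathcal S}}\dbar(X,z)\Big]
\quad\text{and}\quad
d_{s,\max}\triangleq\inf_{z\in\hat{\mathcal S}}\E[\dbar(X,z)].
\end{equation}

\subsubsection{Distortion-Tilted Information}
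As in \cite{YangYuan}, the dispersion is defined in terms of an optimal test channel $P_{Z^\star|X}$ and the slope $\lambda\triangleq-R'_{S,X}(d_s)$, whose existence is thus presupposed. The noise $W$ is independent of $(X,Z^\star)$. Write $R=R_{S,X}(d_s)$ and
\begin{align}
\imath(x;z)&\triangleq\log\frac{\mathrm dP_{Z^\star|X=x}}{\mathrm dP_{Z^\star}}(z),\\
\jmath(x)&\triangleq-\log\int e^{-\lambda(\dbar(x,z)-d_s)}P_{Z^\star}(\mathrm dz),\label{eq:jdef}\\
\tilde{\mathcal V}(d_s)&\triangleq\Var\big[\imath(X;Z^\star)+\lambda(\ds(S,Z^\star)-d_s)\big].\label{eq:Vdef}
\end{align}
The classical optimality conditions \cite{Csiszar}, \cite[Property 1]{KV12} say that the density can be chosen so that, for all $x$ and $z$,
\begin{equation}\label{eq:tilt}
\imath(x;z)=\jmath(x)-\lambda(\dbar(x,z)-d_s),
\end{equation}
and that
\begin{equation}\label{eq:facts}
\E[\jmath(X)]=R>0,\qquad \E[\dbar(X,Z^\star)]=d_s,\qquad\lambda>0.
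\end{equation}
Their short proof is recalled in Appendix~\ref{app:aux}. Since $\dbar$ is bounded, so are $\jmath$ and $\imath$. For blocks we write $\imath(x^k;z^k)=\sum_{i=1}^k\imath(x_i;z_i)$.

Given $X=x$, the true distortion exceeds $\dbar(x,z)$ by
\begin{equation}\label{eq:xi}
\xi(x,z,W)\triangleq W^2-\sigma_w^2+2(\varphi(x)-z)W.
\end{equation}
This variable has mean zero, and its third absolute moment is bounded uniformly in $(x,z)$. Because $\E[W]=\E[W^3]=0$,
\begin{equation}\label{eq:varxi}
\Var[\xi(x,z,W)]=V_1+4\sigma_w^2(\dbar(x,z)-d_s),\qquad
V_1\triangleq\Var[W^2]+4\sigma_w^2(d_s-\sigma_w^2).
\end{equation}
We have $V_1>0$, since $d_s>d_{s,\min}\ge\sigma_w^2$. By \eqref{eq:tilt}, the random variable in \eqref{eq:Vdef} equals $\jmath(X)+\lambda\xi(X,Z^\star,W)$. Its two terms are uncorrelated, so \eqref{eq:facts} and \eqref{eq:varxi} give
\begin{equation}\label{eq:Vsplit}
\tilde{\mathcal V}(d_s)=\Var[\jmath(X)]+\lambda^2V_1>0.
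\end{equation}

\subsection{Indirect Quadratic Lossy Source Coding with Observed Source Reconstruction}

This subsection is needed only for Theorem~\ref{thm:two}. The decoder now also outputs $Y^k\in\hat{\mathcal X}^k$, which is judged by a distortion measure $\dx:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$. Let $M^\star(k,d_s,d_x,\epsilon)$ be the least number of messages with which the outputs $(Z^k,Y^k)$ can satisfy
\[
\Prob[\ds(S^k,Z^k)>d_s\ \text{or}\ \dx(X^k,Y^k)>d_x]\le\epsilon .
\]
The rate-distortion function becomes
\begin{equation}
R_{S,X}(d_s,d_x)\triangleq\inf\{I(X;Z,Y):\ \E[\dbar(X,Z)]\le d_s,\ \E[\dx(X,Y)]\le d_x\}.
\end{equation}
Let $\mathcal D_{nd}$ consist of the pairs at which this function is finite and every optimal test channel meets both constraints with equality. At an interior point of $\mathcal D_{nd}$, let $P_{Z^\star Y^\star|X}$ be an optimal test channel and let $-\lambda_s,-\lambda_x$ be the partial derivatives of $R_{S,X}$. Their existence is again presupposed. With $u=(z,y)$ and $U^\star=(Z^\star,Y^\star)$, let $\imath(x;u)$ be the information density of $(X,U^\star)$, and put
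\begin{align}
\rho(x,u)&\triangleq\lambda_s(\dbar(x,z)-d_s)+\lambda_x(\dx(x,y)-d_x),\\
\jmath(x,d_s,d_x)&\triangleq-\log\int e^{-\rho(x,u)}P_{U^\star}(\mathrm du),\\
\tilde{\mathcal V}(d_s,d_x)&\triangleq\Var\big[\imath(X;U^\star)+\lambda_s\ds(S,Z^\star)+\lambda_x\dx(X,Y^\star)\big].
\end{align}

\section{Main Results: Second-Order Achievabilities}\label{sec:results}

The first theorem is \cite[Theorem 1]{YangYuan}, with hypotheses and conclusion unchanged.

\begin{theorem}\label{thm:one}
Assume the model of Section~\ref{sec:prelim}, and let $0<\epsilon<1$ and $d_{s,\min}<d_s<d_{s,\max}$. Then, as $k\to\infty$,
\begin{equation}\label{eq:main}
\log M^\star(k,d_s,\epsilon)\le kR_{S,X}(d_s)+\sqrt{k\tilde{\mathcal V}(d_s)}\,Q^{-1}(\epsilon)+O(\log k).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The second theorem concerns the reconstruction of both sources.

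\begin{theorem}\label{thm:two}
Assume the model of Section~\ref{sec:prelim}, let $0<\epsilon<1$, and let $(d_s,d_x)$ be an interior point of $\mathcal D_{nd}$. Assume in addition that
\begin{enumerate}[label=(\Alph*)]
\item $\E[|\jmath(X,d_s,d_x)|^3]<\infty$;
\item no nontrivial linear combination of $\dbar(X,Z^\star)$ and $\dx(X,Y^\star)$ is almost surely a function of $X$.
\end{enumerate}
Then, as $k\to\infty$,
\begin{equation}
\log M^\star(k,d_s,d_x,\epsilon)\le kR_{S,X}(d_s,d_x)+\sqrt{k\tilde{\mathcal V}(d_s,d_x)}\,Q^{-1}(\epsilon)+O(\log k).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

This bound appears in \cite[Theorem 2]{YangYuan} without (A) and (B), with a sketch of proof. Condition (A) holds whenever $\dx$ is bounded, and the final Berry--Esseen step of that sketch also requires it. Condition (B) lets us adjust the two distortions separately. We make no claim when either condition fails.

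\section{Proof of Theorem~\ref{thm:one}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:mainproof}

Fix a constant $b$ with $|\imath(x;z)|\le b$ for all $x,z$. The codebook comes from the following lemma, in which neither the distortion nor the hidden source appears.

\begin{lemma}[Covering at a fixed information level]\label{lem:cover}
Let $\ell=kR+O(\sqrt k)$. For all large $k$ there is a codebook of $M$ words in $\hat{\mathcal S}^k$, with $\log M\le\ell+O(\log k)$, such that with probability $1-O(1/k)$ some codeword $z^k$ satisfies
\begin{equation}\label{eq:shell}
|\imath(X^k;z^k)-\ell|\le b .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

Write $\tilde{\mathcal V}=\tilde{\mathcal V}(d_s)$ and apply the lemma with
\begin{equation}\label{eq:ell}
\ell=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+\log k .
\end{equation}
The codebook then has the size required in \eqref{eq:main}. Let $\mathcal G$ be the event that some codeword satisfies \eqref{eq:shell}. On $\mathcal G$ the encoder selects the first such codeword, and otherwise it selects the first word of the codebook. The decoder outputs the selected word $Z^k$. Both $\mathcal G$ and $Z^k$ are determined by $X^k$. We show that the excess-distortion probability $\epsilon'$ is at most $\epsilon$ for large $k$.

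Put $J=\sum_{i=1}^k\jmath(X_i)$ and $N=\sum_{i=1}^k\xi(X_i,Z_i,W_i)$. By \eqref{eq:tilt} and \eqref{eq:shell},
\begin{equation}\label{eq:pinned}
\Big|\lambda\sum_{i=1}^k\big(\dbar(X_i,Z_i)-d_s\big)-(J-\ell)\Big|\le b\qquad\text{on }\mathcal G .
\end{equation}
Excess distortion means that $\sum_i(\dbar(X_i,Z_i)-d_s)+N>0$. On $\mathcal G$, it therefore implies $\lambda N>\ell-b-J$.

Given $X^k$, the terms of $N$ are independent and centered, with uniformly bounded third absolute moments. By \eqref{eq:varxi} and \eqref{eq:pinned},
\[
\big|\Var[N|X^k]-kV_1\big|\le\frac{4\sigma_w^2}{\lambda}\big(|J-\ell|+b\big)\qquad\text{on }\mathcal G .
\]
The Berry--Esseen theorem, in the form \eqref{eq:BE2} with $\tau^2=kV_1$, thus gives a constant $C$ such that on $\mathcal G$
\begin{equation}\label{eq:cond}
\Prob\big[\ds(S^k,Z^k)>d_s\,\big|\,X^k\big]\le Q\Big(\frac{\ell-b-J}{\lambda\sqrt{kV_1}}\Big)+\frac{C}{\sqrt k}+\frac{C|J-\ell|}{k}.
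\end{equation}

We now average over $X^k$. The right side of \eqref{eq:cond} is nonnegative everywhere, and
\[
\E|J-\ell|\le\sqrt{k\Var[\jmath(X)]}+|kR-\ell|=O(\sqrt k).
\]
Also $\Prob[\mathcal G^c]=O(k^{-1/2})$. Let $G_1,\dots,G_k$ be i.i.d.\ standard Gaussian variables independent of $X^k$. Then
\begin{align}
\epsilon'&\le\E\Big[Q\Big(\frac{\ell-b-J}{\lambda\sqrt{kV_1}}\Big)\Big]+O(k^{-1/2})\nonumber\\
&=\Prob\Big[\sum_{i=1}^k\big(\jmath(X_i)+\lambda\sqrt{V_1}\,G_i\big)>\ell-b\Big]+O(k^{-1/2})\nonumber\\
&=Q\Big(Q^{-1}(\epsilon)+\frac{\log k-b}{\sqrt{k\tilde{\mathcal V}}}\Big)+O(k^{-1/2}).\label{eq:final}
\end{align}
The last step is the Berry--Esseen theorem for i.i.d.\ terms, whose mean is $R$ by \eqref{eq:facts} and whose variance is $\tilde{\mathcal V}$ by \eqref{eq:Vsplit}. Since $Q'(Q^{-1}(\epsilon))<0$, the first term of \eqref{eq:final} is at most $\epsilon-c\,k^{-1/2}\log k$ for some $c>0$ and all large $k$. Hence $\epsilon'\le\epsilon$ for all large $k$. \qed

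\subsection{Discussion of the Proof}\label{sec:discussion}

The proof in \cite{YangYuan} analyzes the encoder that minimizes the conditional excess-distortion probability. Its performance is an integral over a threshold $t$. For each $t$, a quadratic equation is solved to turn the threshold into a distortion level \cite[Lemma 1]{YangYuan}. The probability of the corresponding distortion ball is then estimated uniformly in $t$ \cite[Lemmas 2, 6, 7]{YangYuan}. That estimate involves a rate-distortion problem for the empirical distribution of the source block, and it is obtained by modifying the proofs of \cite[Lemmas 1, 4, 5]{KV12}.

Two changes remove these steps.
\begin{enumerate}
\item We prescribe the information density of the codeword, at a single level $\ell$ for all source blocks. By \eqref{eq:tilt}, the conditional mean and variance of the total distortion are then affine functions of the i.i.d.\ sum $J$, up to bounded errors. No integral over $t$ arises.
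\item The level $\ell$ is reached without fitting a tilt to the source block. One fixed perturbation of the test channel undershoots $\ell$, another overshoots it, and a path with bounded steps between them must pass close to $\ell$. This costs only a power of $k$ in probability. The covering step thus needs no empirical distribution, Taylor expansion, or normal approximation.
\end{enumerate}
The price is a crude constant in the $O(\log k)$ term, which the theorem leaves unspecified. The proof also covers noise that is equiprobable on $\{-\sigma_w,\sigma_w\}$. This case satisfies \eqref{eq:model}, but the constant $\zeta$ in \cite{YangYuan} is defined by dividing by a power of $\Var[W^2]$, which then vanishes.

Several ingredients are borrowed. The observation that the variance in \eqref{eq:varxi} is affine in $\dbar$ is from \cite{YangYuan}. Representing the effect of the noise by an independent Gaussian variable is from \cite{KV16}, and the random covering argument goes back to Shannon \cite{Shannon}. Changing one coordinate at a time is the familiar hybrid argument, and changing measure by the Cauchy--Schwarz inequality is also standard. Our contribution is to combine these devices into Lemma~\ref{lem:cover} and to deduce the theorem from it.

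\section{Conclusion}\label{sec:conclusion}

For the bounded additive-noise model of Yang and Yuan, second-order achievability follows from one elementary covering lemma and two normal approximations. The covering lemma uses only that the information density is bounded and has positive mean, so it may serve in other problems where a logarithmic remainder suffices. A planar version handles the reconstruction of both sources under conditions (A) and (B).

\appendices

\section{Auxiliary Results}\label{app:aux}

We first state the two probabilistic tools.

\begin{lemma}[Hoeffding {\cite[Theorem 2]{Hoeffding}}]\label{lem:hoeffding}
If $Y_1,\dots,Y_k$ are independent with values in $[-b,b]$, then for $t>0$,
\[
\Prob\Big[\sum_{i=1}^k(Y_i-\E[Y_i])\ge t\Big]\le e^{-t^2/(2kb^2)} .
\]
\end{lemma}

\begin{lemma}[Berry--Esseen]\label{lem:BE}
Let $Y_1,\dots,Y_k$ be independent and centered, with $s^2=\sum_i\E[Y_i^2]$ and $\beta=\sum_i\E[|Y_i|^3]<\infty$. There is an absolute constant $c_0$ such that, if $s>0$, then for all real $t$,
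\begin{equation}\label{eq:BE1}
\Big|\Prob\Big[\sum_iY_i>t\Big]-Q(t/s)\Big|\le\frac{c_0\beta}{s^3}.
\end{equation}
Consequently, for any $s\ge0$, any $\tau>0$, and all real $t$,
\begin{equation}\label{eq:BE2}
\Big|\Prob\Big[\sum_iY_i>t\Big]-Q(t/\tau)\Big|\le\frac{3c_0\beta}{\tau^3}+2\Big|\frac{s^2}{\tau^2}-1\Big|.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:BE1} is \cite[Chapter XVI.5, Theorem 2]{Feller}. Inequality \eqref{eq:BE2} is trivial if $s^2\le\tau^2/2$. Otherwise $s^{-3}\le3\tau^{-3}$. Moreover, the derivative of $v\mapsto Q(te^{-v})$ is at most $1$ in absolute value, so
\[
|Q(t/s)-Q(t/\tau)|\le\tfrac12|\log(s^2/\tau^2)|\le|s^2/\tau^2-1|.
\]
Now apply \eqref{eq:BE1}.
\end{proof}

For completeness, we also recall the standard proof of the optimality conditions.

\begin{proof}[Proof of \eqref{eq:tilt} and \eqref{eq:facts}]
The convex function $R_{S,X}$ lies above its tangent at $d_s$, so every test channel satisfies
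\begin{equation}\label{eq:tangent}
I(X;Z)+\lambda(\E[\dbar(X,Z)]-d_s)\ge R .
\end{equation}
Taking $Z=Z^\star$, which is feasible, and using $\lambda\ge0$, we get $\lambda(\E[\dbar(X,Z^\star)]-d_s)=0$. By \eqref{eq:jdef},
\[
K_x(\mathrm dz)=e^{\jmath(x)-\lambda(\dbar(x,z)-d_s)}P_{Z^\star}(\mathrm dz)
\]
is a test channel. Its mutual information is at most $D(K\|P_{Z^\star}|P_X)$, so \eqref{eq:tangent} applied to $K$ gives $\E[\jmath(X)]\ge R$. On the other hand,
\[
R=I(X;Z^\star)=D(P_{Z^\star|X}\|K|P_X)+\E[\jmath(X)].
\]
Hence $\E[\jmath(X)]=R$ and $K$ is a version of $P_{Z^\star|X}$, which is \eqref{eq:tilt}.

If $R=0$, then $X$ and $Z^\star$ are independent, and $d_s\ge\E[\dbar(X,Z^\star)]\ge d_{s,\max}$, contrary to assumption. So $R>0$. Finally, $\lambda=0$ would give $\jmath\equiv0$ and $R=0$. Thus $\lambda>0$ and $\E[\dbar(X,Z^\star)]=d_s$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

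Let $P=P_{XZ^\star}$ and $P_0=P_X\times P_{Z^\star}$, so that $\mathrm dP/\mathrm dP_0=e^{\imath}$. We have $\E_P[\imath]=R>0$, while $\E_{P_0}[\imath]\le\log\E_{P_0}[e^\imath]=0$. Write
\[
\mathcal A(x^k)=\{z^k:\ |\imath(x^k;z^k)-\ell|\le b\}.
\]

\emph{Step 1: A path that crosses the level $\ell$.} Define
\[
P_\pm=P\pm h(P-P_0),\qquad h=\frac{3b}{R}\sqrt{\frac{\log k}{k}} .
\]
Take $k$ so large that $he^b\le1$ and $|\ell-kR|\le b\sqrt{k\log k}$. The densities $\mathrm dP_\pm/\mathrm dP=1\pm h(1-e^{-\imath})$ lie within $he^b$ of $1$. Thus $P_\pm$ are probability measures, both with first marginal $P_X$, and
\[
k\,\E_{P_+}[\imath]\ge kR+khR\ge\ell+2b\sqrt{k\log k},\qquad
k\,\E_{P_-}[\imath]\le kR-khR\le\ell-2b\sqrt{k\log k}.
\]
Draw i.i.d.\ triples $(X_i,Z_i^+,Z_i^-)$ with $(X_i,Z_i^\pm)\sim P_\pm$, taking $Z_i^+$ and $Z_i^-$ independent given $X_i$. Form the hybrid words
\[
Z^{(m)}=(Z_1^+,\dots,Z_m^+,Z_{m+1}^-,\dots,Z_k^-),\qquad m=0,\dots,k .
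\]
By Lemma~\ref{lem:hoeffding}, $\imath(X^k;Z^{(0)})\le\ell\le\imath(X^k;Z^{(k)})$ with probability at least $1-2k^{-2}$. Increasing $m$ by one changes $\imath(X^k;Z^{(m)})$ by at most $2b$. Therefore
\begin{equation}\label{eq:cross}
\Prob\big[Z^{(m)}\in\mathcal A(X^k)\text{ for some }m\big]\ge1-2k^{-2}.
\end{equation}

\emph{Step 2: Change of measure.} The law of $(X^k,Z^{(m)})$ has a density $L_m$ with respect to $P^k$. Under $P^k$, this density is a product of $k$ independent factors, each of mean $1$ and within $he^b$ of $1$. Hence
\begin{equation}\label{eq:second}
\E_{P^k}[L_m^2]\le(1+h^2e^{2b})^k\le k^a,\qquad a\triangleq9b^2e^{2b}/R^2 .
\end{equation}
Set $\delta=e^{-\ell-b}k^{-a-4}$ and
\[
\mathcal B=\{x^k:\ P_{Z^\star}^k(\mathcal A(x^k))<\delta\},\qquad
\mathcal E=\{(x^k,z^k):\ x^k\in\mathcal B,\ z^k\in\mathcal A(x^k)\}.
\]
Then $P_0^k(\mathcal E)\le\delta$. On $\mathcal E$ we have $\mathrm dP^k/\mathrm dP_0^k\le e^{\ell+b}$, so $P^k(\mathcal E)\le k^{-a-4}$. By the Cauchy--Schwarz inequality and \eqref{eq:second},
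\[
\Prob\big[(X^k,Z^{(m)})\in\mathcal E\big]\le\sqrt{k^a\,P^k(\mathcal E)}\le k^{-2}\qquad\text{for every }m .
\]
If $X^k\in\mathcal B$, then either the event in \eqref{eq:cross} fails or $(X^k,Z^{(m)})\in\mathcal E$ for some $m$. Thus $\Prob[X^k\in\mathcal B]\le(k+3)k^{-2}$.

\emph{Step 3: Random covering.} Draw $M=\lceil k/\delta\rceil$ independent codewords from $P_{Z^\star}^k$, so that $\log M=\ell+O(\log k)$. For $x^k\notin\mathcal B$, they all miss $\mathcal A(x^k)$ with probability at most $(1-\delta)^M\le e^{-k}$. Hence some codebook misses $\mathcal A(X^k)$ with probability at most $(k+3)k^{-2}+e^{-k}$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

We replace the path of hybrids by a grid. The crossing is then supplied by the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map $F:[0,k_1]\times[0,k_2]\to\mathbb R^2$ has a zero if, for $r=1,2$, its component $F_r$ is nonpositive on the side $\{m_r=0\}$ and nonnegative on the side $\{m_r=k_r\}$. In this appendix, $R$, $\jmath$, and $\tilde{\mathcal V}$ refer to the pair $(d_s,d_x)$, the level $\ell$ is given by \eqref{eq:ell}, $P=P_{XU^\star}$, and $\|\cdot\|$ is the maximum norm.

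\emph{Step 1: Single-letter facts.} If $\lambda_s=0$, convexity and monotonicity make $R_{S,X}(\cdot,d_x)$ constant on $[d_s,\infty)$. The channel $P_{U^\star|X}$ would then be optimal, with a slack constraint, at points arbitrarily near $(d_s,d_x)$. This is impossible in the interior of $\mathcal D_{nd}$. So $\lambda_s>0$, which also forces $R>0$, and likewise $\lambda_x>0$. Since $R_{S,X}$ is finite near $(d_s,d_x)$, we have $d_s>\sigma_w^2$ and hence $V_1>0$.

A convex function that is finite near a point and has partial derivatives there lies above its tangent plane. The argument following \eqref{eq:tangent} therefore applies with $K_x(\mathrm du)=e^{\jmath(x)-\rho(x,u)}P_{U^\star}(\mathrm du)$. All its expectations are finite by (A), because $\rho$ is bounded below and $\jmath(x)-\int\rho(x,u)K_x(\mathrm du)=D(K_x\|P_{U^\star})\ge0$. Both constraints are met with equality, so we obtain, as in \eqref{eq:tilt}--\eqref{eq:Vsplit},
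\begin{equation}\label{eq:facts2}
\imath(x;u)=\jmath(x)-\rho(x,u),\qquad\E[\jmath(X)]=R,\qquad\tilde{\mathcal V}=\Var[\jmath(X)]+\lambda_s^2V_1 .
\end{equation}

Let $T(x,u)=(\imath(x;u),\dx(x,y))$, whose mean under $P$ is $(R,d_x)$. We have $\imath\le\jmath+\lambda_sd_s+\lambda_xd_x$ and $P[\imath<-t]\le e^{-t}$, so (A) gives $\E_P[|\imath|^3]<\infty$. By \eqref{eq:facts2} and $\lambda_x>0$, it follows that $\E_P[\|T\|^3]<\infty$. By \eqref{eq:facts2}, $\lambda_s>0$, and (B), no nontrivial linear combination of the components of $T(X,U^\star)$ is almost surely a function of $X$. In particular, both components have positive variance.

\emph{Step 2: Bounded perturbations.} Given $X$, draw $U$ and $U'$ independently from $P_{U^\star|X}$. For $b>0$, put
\[
\Delta=\big(T(X,U')-T(X,U)\big)\,1\{\|T(X,U')-T(X,U)\|\le b\},\qquad\Sigma=\E[\Delta\Delta^{\mathsf T}].
\]
The null space of $\Sigma$ shrinks as $b$ grows. By Step 1, no nonzero vector lies in it for all $b$. We may thus fix $b$ so that $\Sigma$ is invertible.

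Let $\omega$ be uniform on $[0,1]$ and independent of $(X,U,U')$. For $\theta\in\mathbb R^2$ with $2b\|\theta\|\le1$, let $U(\theta)=U'$ if $\omega<\theta\cdot\Delta$, and let $U(\theta)=U$ otherwise. Then
\begin{equation}\label{eq:correction}
T(X,U(\theta))=T(X,U)+\Delta\,1\{\omega<\theta\cdot\Delta\}.
\end{equation}
We call the last term the correction. Exchanging $U$ and $U'$ preserves the joint law and changes the sign of $\Delta$. Hence the correction has mean $\E[\Delta(\theta\cdot\Delta)^+]=\Sigma\theta/2$, and for bounded $f$,
\[
\E[f(X,U(\theta))]=\E\big[f(X,U)\big(1-(\theta\cdot\Delta)^++(-\theta\cdot\Delta)^+\big)\big]=\E[f(X,U)(1-\theta\cdot\Delta)].
\]
So the law of $(X,U(\theta))$ has a density with respect to $P$ that lies within $2b\|\theta\|$ of $1$.

\emph{Step 3: A grid of hybrids.} Take $k$ i.i.d.\ copies of $(X,U,U',\omega)$, and split the positions into two blocks of lengths $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. With $e_1,e_2$ the unit vectors and $\kappa$ a large constant, let
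\[
H=\kappa\sqrt{k\log k},\qquad\theta_r=\frac{6H}{k_r}\Sigma^{-1}e_r\quad(r=1,2).
\]
For large $k$ we have $2b\|\theta_r\|\le1$. For integers $0\le m_r\le k_r$, form the word $U^{(m)}$ by using $\theta_r$ in the first $m_r$ positions of block $r$ and $-\theta_r$ in the rest of that block. Set
\[
F(m)=\sum_{i=1}^kT(X_i,U_i^{(m)})-(\ell,\ kd_x-2b).
\]
By \eqref{eq:correction}, $F(m)$ is the sum of the vector $3H(2m_1/k_1-1,\ 2m_2/k_2-1)$ and three error terms:
\begin{enumerate}
\item the deterministic vector $(kR-\ell,\ 2b)$, whose norm is at most $H$ for large $k$;
\item the centered sum of the $T(X_i,U_i)$, whose norm exceeds $H$ with probability $O(k^{-1/2})$ if $\kappa$ is large, by \eqref{eq:BE1};
\item the centered sum of the corrections, whose norm exceeds $H$ for some $m$ with probability at most $4(k+1)^2k^{-\kappa^2/(2b^2)}$, by Lemma~\ref{lem:hoeffding}.
\end{enumerate}
Fix $\kappa$ so that both probabilities are $O(k^{-1/2})$. Outside these two events, $F_r\le0$ when $m_r=0$ and $F_r\ge0$ when $m_r=k_r$.

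Extend $F$ to the rectangle by bilinear interpolation on each unit cell. The signs on the sides are preserved, so the extension has a zero. Thus $0$ is a convex combination of the values of $F$ at the four corners of some cell. Neighboring grid points differ in one correction, so their values differ by at most $b$ in norm. Each of the four corners therefore has $\|F\|\le2b$. We have shown that, with probability $1-O(k^{-1/2})$, some $U^{(m)}$ lies in $\mathcal A(X^k)$, where now
\[
\mathcal A(x^k)=\Big\{u^k:\ |\imath(x^k;u^k)-\ell|\le2b,\quad kd_x-4b\le\sum_{i=1}^k\dx(x_i,y_i)\le kd_x\Big\}.
\]

\emph{Step 4: The code.} Since $\|\theta_r\|^2=O(k^{-1}\log k)$, the density of each $(X^k,U^{(m)})$ with respect to $P^k$ has second moment at most $k^a$ for some constant $a$. Repeat Steps 2 and 3 of Appendix~\ref{app:cover} with $\delta=e^{-\ell-2b}k^{-a-6}$. There are at most $(k+1)^2$ hybrids, and each gives $\mathcal E$ probability at most $k^{-3}$. We obtain a codebook with $\log M=\ell+O(\log k)$ that meets $\mathcal A(X^k)$ on an event $\mathcal G$ of probability $1-O(k^{-1/2})$.

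On $\mathcal G$, the encoder selects the first codeword in $\mathcal A(X^k)$. The constraint on $\dx$ is then met. By \eqref{eq:facts2}, inequality \eqref{eq:pinned} holds with $\lambda_s$ in place of $\lambda$ and $2b+4b\lambda_x$ in place of $b$. The argument from \eqref{eq:pinned} to \eqref{eq:final} now applies unchanged, with \eqref{eq:facts2} supplying the mean and variance and (A) the third moment. It bounds $\Prob[\mathcal G^c]+\Prob[\mathcal G,\ \ds(S^k,Z^k)>d_s]$ by $\epsilon$ for all large $k$. \qed

\begin{thebibliography}{99}

\bibitem{YangYuan}
H.~Yang and X.~Yuan, ``On the second-order achievabilities of indirect quadratic lossy source coding,'' arXiv:2410.08110, 2024.

\bibitem{Dobrushin}
R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, pp.~293--304, 1962.

\bibitem{Ingber}
A.~Ingber and Y.~Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011, pp.~53--62.

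\bibitem{KV12}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{KV16}
V.~Kostina and S.~Verd\'u, ``Nonasymptotic noisy lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp.~6111--6123, 2016.

\bibitem{YSSY}
H.~Yang, Y.~Shi, S.~Shao, and X.~Yuan, ``Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics,'' arXiv:2401.14962, 2024.

\bibitem{LiLi}
X.~Li and C.~T. Li, ``New second-order achievability bounds for coding with side information via type deviation convergence,'' arXiv:2510.20241, 2025.

\bibitem{YangZhang}
E.-H. Yang and Z.~Zhang, ``On the redundancy of lossy source coding with abstract alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~4, pp.~1092--1110, 1999.

\bibitem{Tasci}
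E.~Ta\c{s}\c{c}\i{} and V.~Kostina, ``Dispersion of Gaussian sources with memory,'' arXiv:2602.09176, 2026.

\bibitem{Tan}
V.~Y.~F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.

\bibitem{Csiszar}
I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{Shannon}
C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, pt.~4, pp.~142--163, 1959.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. New York: Wiley, 1971.

\bibitem{Kulpa}
W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer. Math. Monthly}, vol.~104, no.~6, pp.~545--550, 1997.

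\end{thebibliography}

\end{document}
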